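# Critical Dimension and Smoothness for Nonlinear Least Squares with Dependent Errors

Claude

*Autonomous unpublished manuscript*

*Abstract:* You et al. (2022) state that modified weighted least squares has a local minimizer within $O_p((\lambda_\epsilon/n)^{1/2})$ of the true parameter. Their main conditions are a $C^2$ regression function and $\lambda_\epsilon=o(n)$, where $\lambda_\epsilon$ is the largest eigenvalue of the error covariance. We determine how far this can hold. With $p$ parameters and $d$ fixed covariates, the statement is true for all models satisfying their assumptions if and only if $p\le4$, or $d\le2$, or $d=3$ and $p\le7$. The counterexamples necessarily have unbounded error variances. We also give matching finite-sample bounds for unweighted least squares over identifiable Hölder models of order $1<\alpha<2$, with a logarithmic gap at some critical values. For bounded $\lambda_\epsilon$ and $d\ge4$, the global minimizer is uniformly root-$n$ consistent exactly when $\alpha\ge2p/(p+2)$. Below this threshold it loses a power of $n$, even under a bounded stationary white noise. A weight matrix of bounded rank attains the minimax rate over these models for every $\alpha>1$.

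## 1 Introduction

Nonlinear regression models are often fitted to time series whose dependence is hard to specify. Motivated by a head-neck tracking experiment, You et al. (2022) proposed a weighted least squares criterion that allows dependent errors with an unknown mean. Their consistency theorem measures dependence by the single number $\lambda_\epsilon$ and needs no mixing condition. It asks for two derivatives of the regression function and for $\lambda_\epsilon=o(n)$, and the rate does not involve the weight matrix.

We ask whether these conditions are the right ones. The answer depends on the dimension, even though the dimension is fixed. The condition $\lambda_\epsilon=o(n)$ suffices only for the pairs $(p,d)$ listed in the abstract. For $p\ge5$ and $d\ge5$, the criterion can have no stationary point in a fixed ball around the truth, along a subsequence of sample sizes. When $\lambda_\epsilon$ is bounded, two derivatives can be reduced to $2p/(p+2)$ for the global minimizer, and no further if $d\ge4$. Thus two is the smallest Hölder order that serves all dimensions. The loss belongs to the criterion, since a suitable weight matrix removes it.

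The reason is geometric. A bound on $\lambda_\epsilon$ controls the noise in each fixed direction, but a regression surface can bend in many orthogonal directions near $\theta_0$. The noise can select one of them at random and cut a narrow valley in the criterion. We place the valley through the point where the minimizer would otherwise lie, and make it descend until it leaves the neighbourhood.

Least squares with independent errors was studied by Jennrich (1969), Wu (1981) and Pollard and Radchenko (2006). Prakasa Rao (1984) and Hu (2004) obtained rates for dependent errors from moment inequalities. Conditions linking moments to the parameter dimension are familiar from Ibragimov and Has'minskii (1981). These are sufficient conditions.

The closest lower bounds we know concern independent observations. Least squares can be suboptimal over large function classes (Birgé and Massart, 1993), under convex constraints (Prasadan and Neykov, 2024), and with heavy tails (Han and Wellner, 2019; Kuchibhotla and Patra, 2022). Our models are smooth and of fixed dimension, and the loss comes from dependence. We know of no earlier determination of the thresholds below.

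Two of our tools are borrowed. The critical construction adapts the classical examples of smooth functions whose Fourier series do not converge absolutely (Wainger, 1965; Katznelson, 2004). The weight matrix uses a net of tangent spaces, as in Baraniuk and Wakin (2009).

Section 2 gives the assumptions and theorems. Section 3 applies them to errors with bounded covariance, and Section 4 concludes. The proofs are in the supplementary material that follows.

## 2 Methods

### 2.1 Modified weighted least squares

Let
$$y_t=f(x_t;\theta_0)+\epsilon_t,\qquad t=1,\dots,n.$$
The points $x_t\in[0,1]^d$ are fixed, and $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^p$. The errors have a common mean $\mu$ and covariance matrix $\Sigma_\epsilon$. Write $\mathbf f(\theta)=(f(x_t;\theta))_{t\le n}$ and $\Sigma_n=I-n^{-1}\mathbf 1\mathbf 1^T$. For a weight matrix with $W\mathbf 1=\mathbf 1$, put $\Sigma_w=W^T\Sigma_nW$. The criteria of You et al. (2022) are
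$$S_n(\theta)=(\mathbf y-\mathbf f(\theta))^T\Sigma_w(\mathbf y-\mathbf f(\theta)),\qquad Q_n(\theta)=S_n(\theta)+n\sum_ip_{\tau_n}(|\theta_i|).$$

### 2.2 Notations and assumptions

Let $\lambda_\epsilon$ and $\lambda_w$ be the largest eigenvalues of $\Sigma_\epsilon$ and $\Sigma_w$, and let $a_n=(\lambda_\epsilon/n)^{1/2}$. Let $\dot F(\theta)$ be the Jacobian of $\mathbf f$, with $\dot F_0=\dot F(\theta_0)$. We write $\langle u,v\rangle_n=u^Tv/n$, with norm $\|\cdot\|_n$, and $|\cdot|$ for the Euclidean norm.

For $1<\alpha\le2$, let $\|f\|_\alpha$ be the sum of $\|f\|_\infty$, $\|\nabla f\|_\infty$ and the $(\alpha-1)$-Hölder constant of $\nabla f$. Derivatives are taken jointly in $(x,\theta)\in\mathbb R^{d+p}$. The positive constants $c,C$ may change from line to line.

**Definition 1.** A model has *property (R)* if, for every $\varepsilon>0$, there is $M$ such that for all large $n$,
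$$P(S_n\text{ has a local minimizer within }Ma_n\text{ of }\theta_0)>1-\varepsilon .$$

**Assumption 1.**

1. $f$ is $C^2$ on a neighbourhood of $[0,1]^d\times\Theta$.
2. $(\dot F_0^T\Sigma_w\dot F_0)^{-1}\dot F(\theta)^T\Sigma_w\dot F(\theta)\to I$ as $\theta\to\theta_0$, uniformly for large $n$.
3. Both $(n\lambda_w)^{-1}\dot F_0^T\Sigma_w\dot F_0$ and $(n\lambda_\epsilon\lambda_w^2)^{-1}\dot F_0^T\Sigma_w\Sigma_\epsilon\Sigma_w\dot F_0$ have positive definite limits.
4. $\lambda_\epsilon$ and $\lambda_w$ are bounded away from zero, and $\lambda_\epsilon=o(n)$.

These are conditions 1-(1), (2), (3) and (5) of You et al. (2022). Their Lemma 1 asserts that they imply (R), and their Theorem 1 asserts the analogue for $Q_n$.

The second assumption defines a class of models for each $n$. Fix $p\ge2$, $d\ge1$, $1<\alpha\le2$ and $K\ge K_0$, where $K_0$ is a large constant depending on $(p,d)$. Let $a>0$ and $1\le r\le n$.

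**Assumption 2.** The set $\Theta$ is the closed unit ball, and:

1. $\|f\|_\alpha\le K$.
2. $\|\Sigma_n(\mathbf f(\theta)-\mathbf f(\theta'))\|_n\ge|\theta-\theta'|$ for all $\theta,\theta'\in\Theta$.
3. $\lambda_\epsilon\le na^2$ and $\operatorname{tr}\Sigma_\epsilon\le na^2r$.

Here $r$ plays the role of the effective rank of the noise. For $r=n$ the trace condition is automatic.

### 2.3 Theoretical results

We first decide when the original conditions suffice.

**Theorem 1 (Critical dimensions).**

(i) If $p\le4$, or $d\le2$, or $d=3$ and $p\le7$, then Assumption 1 implies (R).

(ii) For every other $(p,d)$, there are a function $f$, a design sequence and an error sequence that satisfy Assumption 1 with $W=I$ and violate (R). More precisely, there are $n_i\to\infty$ and $M_i\to\infty$ such that, with probability one, $S_{n_i}$ has no stationary point within $M_ia_{n_i}$ of $\theta_0$. If $p\ge5$ and $d\ge5$, this radius can be replaced by $1$.

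(iii) For every $(p,d)$, Assumption 1 implies (R) if $\sup_t\operatorname{var}\epsilon_t<\infty$. For $p\ge6$, it also implies (R) if
$$\lambda_\epsilon^{4/(p-1)}(\operatorname{tr}\Sigma_\epsilon)^{1-4/(p-1)}=o(n),\tag{2.1}$$
and in particular if $\lambda_\epsilon=o(n^{4/(p-1)})$.

**Remark 1.** Part (ii) contradicts Lemma 1 of You et al. (2022). Their proof bounds a Hessian term by its variance at an intermediate point of a Taylor expansion, but that point depends on the errors. Part (iii) supplies a proof for bounded variances, which covers their simulations. Our example does not satisfy the uniform integrability assumed in their oracle theorem.

**Remark 2.** Theorem 1 also holds for local minimizers of $Q_n$ with the SCAD penalty (Fan and Li, 2001) and $\tau_n\to0$. This penalty is nonnegative, vanishes at zero and is constant on $[3.7\tau_n,\infty)$. Hence $Q_n(\theta)-Q_n(\theta_0)\ge S_n(\theta)-S_n(\theta_0)$ near $\theta_0$ for large $n$, and the proofs of (i) and (iii) apply. In (ii), translate the parameter so that every coordinate of $\theta_0$ equals $3$. Then $Q_n-S_n$ is eventually constant on the unit ball about $\theta_0$. Further parameters with true value zero can be added linearly.

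The next theorem measures the loss. For real $k$, define
$$\Phi_q(\delta)=\max_{1\le k\le r}\sqrt k\,\min\{\delta k^{-1/q},\,k^{-1/d}\}^{\alpha}.$$

**Theorem 2 (Worst-case error).** Let $W=I$, $\theta_0=0$ and $a\le\delta\le1/2$. Consider two cases.

- *Local:* $q=p-1$, and $\mathcal E$ is the event that $S_n$ has no local minimizer of norm at most $\delta$.
- *Global:* $q=p$, $\alpha<2$, and $\mathcal E$ is the event that some global minimizer has norm greater than $\delta$.

In each case there is $C=C(p,d,\alpha,K)$ with the following properties.

(i) If $2\alpha\notin\{q,d\}$, every model satisfying Assumption 2 has
$$P(\mathcal E)\le C\Big\{\frac a\delta+\frac{a\Phi_q(\delta)}{\delta^2}\Big\}.$$
If $2\alpha\in\{q,d\}$, this holds with $\Phi_q$ multiplied by $\log(2r)$.

(ii) If $a\Phi_q(\delta)\ge C\delta^2$, some model satisfying Assumption 2 has $P(\mathcal E)=1$. In the local case it has no stationary point of norm at most $\delta$. In the global case every global minimizer has norm greater than $\delta$. Its errors satisfy $|\epsilon_t|\le Ca\sqrt r$.

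For $\alpha=2$ and $d\ge q=p-1\ge5$, the condition in (ii) reads $a^2r^{1-4/q}\ge C^2$. Thus (2.1) is sharp over this class. Once its left side may exceed a large multiple of $n$, there need be no stationary point within distance $1/2$.

The last theorem shows that the weight matrix can change the rate.

**Theorem 3 (Optimal weights).** Suppose that $f$ and the design satisfy Assumption 2-(1) and (2). There is a matrix $W$ with $W\mathbf 1=\mathbf 1$ and rank at most $C$, depending only on $f$ and the design, with the following property. For all $\theta_0\in\Theta$ and all errors satisfying Assumption 2-(3), any global minimizer of $S_n$ satisfies
$$E|\hat\theta-\theta_0|^2\le Ca^2 .$$
If $a\le1$, every estimator has maximum risk at least $ca^2$ over these parameters and errors. The constants depend only on $(p,\alpha,K)$.

**Remark 3.** Well-conditioned weights do not achieve this. The global case of Theorem 2-(ii) holds for any given $W$ with $\Sigma_w\succeq\varkappa\lambda_w\Sigma_n$, with $C$ also depending on $\varkappa>0$.

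## 3 Application to Errors with Bounded Covariance

We now take $\lambda_\epsilon\le1$, that is, $a=n^{-1/2}$ and $r=n$. Let $W=I$, $\theta_0=0$, $1<\alpha<2$ and $d\ge4$. Put
$$\gamma_q=\min\Big\{\frac12,\ \max\Big(\frac{\alpha}{q(2-\alpha)},\ \frac{\alpha}{2d}\Big)\Big\}.$$
Then $\gamma_q=1/2$ exactly when $\alpha\ge2q/(q+2)$.

**Corollary 1.** Uniformly over the models of Assumption 2, every global minimizer has error $O_p(n^{-\gamma_p})$, and some local minimizer has error $O_p(n^{-\gamma_{p-1}})$. Each exponent below $1/2$ is exact: for all large $n$, some model with uniformly bounded errors makes the corresponding error at least $cn^{-\gamma_q}$ with probability one.

The critical smoothness is therefore $2p/(p+2)$ for global minimizers and $2(p-1)/(p+1)$ for local minimizers. For example, with $p=12$ and $\alpha=3/2$, least squares has worst-case rate $n^{-1/4}$. The weights of Theorem 3 give $n^{-1/2}$.

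One error process suffices for the global lower bound. Let $\Omega$ and $U$ be independent and uniform on $[0,2\pi]$. Then
$$\epsilon_t=\sqrt2\cos(t\Omega+U)\tag{3.1}$$
is a bounded, strictly stationary white noise with variance one. It is not ergodic.

**Corollary 2.** Let $\alpha<2p/(p+2)$ and let the errors be (3.1). There are functions $f_n$ and designs satisfying Assumption 2 such that, with probability tending to one, every global minimizer has error at least $cn^{-\gamma_p}$.

## 4 Conclusion

The rate $(\lambda_\epsilon/n)^{1/2}$ is minimax over the models of Assumption 2. Whether least squares attains it depends on the smoothness, the two dimensions and the effective rank of the noise. Projection onto a bounded number of tangent directions always attains it.

The counterexample in Theorem 1 is a single model, and it fails along a subsequence. The lower bounds in Theorem 2 are worst-case statements, with models that depend on $n$. We have not determined the logarithmic factor when $2\alpha\in\{q,d\}$. Our lower bounds impose no mixing condition, and the thresholds under mixing remain to be found.

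## Supplementary Material

## S1 Proof of the Upper Bounds

Let $D(\theta)=\mathbf f(\theta)-\mathbf f(\theta_0)$, $A=\Sigma_w/\lambda_w$ and $\zeta=A\epsilon$. Then
$$\frac{S_n(\theta)-S_n(\theta_0)}{n\lambda_w}=\|A^{1/2}D(\theta)\|_n^2-2\langle D(\theta),\zeta\rangle_n.\tag{S1.1}$$
Since $A\mathbf 1=0$ and $0\preceq A\preceq I$, the vector $\zeta$ is centered. Under Assumption 2-(3),
$$E\langle v,\zeta\rangle_n^2\le a^2\|v\|_n^2\quad\text{for all }v,\qquad E\|\zeta\|_n^2\le a^2r.\tag{S1.2}$$

**Lemma 1.** Assume (S1.2), $\|f\|_\alpha\le K$ and $0<\delta\le1$. Let $\mathcal T$ be the sphere ($q=p-1$) or the ball ($q=p$) with center $\theta_0$ and radius $\delta$. With $h_l=2^{-l}\delta$,
$$E\sup_{\theta\in\mathcal T}|\langle D(\theta),\zeta\rangle_n|\le Ca\{\delta+\Psi_q(\delta)\},\qquad\Psi_q(\delta)=\sum_{l\ge0}h_l^\alpha\min\{2^{lq},h_l^{-d},r\}^{1/2}.$$

*Proof.* Suppose that $h\le\delta$ and $\|\partial^\nu g\|_\infty\le C_\nu h^{-|\nu|}$ for all $\nu$. Put $Y(\theta)=n^{-1}\sum_tg(x_t;\theta)\zeta_t$. We claim that
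$$E\sup_{\mathcal T}Y^2\le Ca^2\min\{(\delta/h)^q,h^{-d},r\}.\tag{S1.3}$$
The bound with $r$ follows from the Cauchy–Schwarz inequality.

On a ball $\mathcal B$ of radius $h$, Sobolev's inequality gives
$$\sup_{\mathcal B}Y^2\le C\sum_{|\nu|\le p}h^{2|\nu|-p}\int_{\mathcal B}(\partial^\nu Y)^2.\tag{S1.4}$$
By (S1.2), the right side has expectation at most $Ca^2$. Covering $\mathcal T$ by $C(\delta/h)^q$ balls gives the bound with $(\delta/h)^q$.

For the remaining bound, multiply $g$ by a fixed smooth function of $x$ that equals one on $[0,1]^d$ and is supported in $(-\pi,\pi)^d$. By Parseval's identity, the Fourier coefficients in $x$ satisfy $\sum_k(1+h|k|)^{2d}|c_k(\theta)|^2\le C$ for every $\theta$. Hence
$$\sup_\theta Y^2\le C\sum_{k\in\mathbb Z^d}(1+h|k|)^{-2d}\Big|n^{-1}\sum_te^{ik\cdot x_t}\zeta_t\Big|^2 .$$
The expectation is at most $Ca^2h^{-d}$, which proves (S1.3).

Now let $f_h$ be the convolution of $f$ with a smooth, even, compactly supported probability density at scale $h$. Then
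$$f=f_{2\delta}+\sum_{l\ge0}(f_{h_l}-f_{2h_l}).$$
The kernel of $f_h-f_{2h}$ and all its derivatives annihilate affine functions. Therefore $\|\partial^\nu(f_h-f_{2h})\|_\infty\le C_\nu Kh^{\alpha-|\nu|}$. By (S1.3), and by (S1.2) for the values at $\theta_0$, the sum contributes at most $Ca\Psi_q(\delta)$.

Finally, on the ball of radius $\delta$, the function $\{f_{2\delta}(x;\theta)-f_{2\delta}(x;\theta_0)\}/\delta$ has $\theta$-derivatives bounded by $C_\nu K\delta^{-|\nu|}$. Applying (S1.4) to this one ball gives the term $Ca\delta$. ∎

*Proof of Theorem 1-(i) and (iii).* After a cutoff, $\|f\|_2<\infty$. Take $a=a_n$, $r=\operatorname{tr}\Sigma_\epsilon/\lambda_\epsilon$, $q=p-1$ and $\delta=Ma_n$. Taylor's theorem and Assumption 1-(3) give $\|A^{1/2}D(\theta)\|_n\ge c\delta$ on the sphere for large $n$.

If (S1.1) is positive on the sphere, there is a local minimizer inside. By Lemma 1 and Markov's inequality, this fails with probability at most
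$$C\{M^{-1}+a\Psi_q(\delta)/\delta^2\}.$$

For (i), it suffices to show $\Psi_q(\delta)\le C\delta$.

- If $q\le3$, then $\Psi_q(\delta)\le C\delta^2$.
- If $d\le2$, then $\Psi_q(\delta)\le\sum_lh_l=2\delta$.
- If $d=3$ and $q\le6$, then $\Psi_q(\delta)\le\sum_l\min\{\delta^3/h_l,h_l^{1/2}\}\le C\delta$, by splitting the sum at $h_l=\delta^2$.

For (iii), use $\Psi_q(\delta)/\delta^2\le\sum_l4^{-l}\min\{2^{lq},r\}^{1/2}$. This is at most $C\log(2r)$ for $q=4$, and at most $Cr^{1/2-2/q}$ for $q\ge5$. Bounded variances give $r\le Ca^{-2}$, so $a$ times either bound tends to zero. Condition (2.1) says that $ar^{1/2-2/q}\to0$. The last assertion follows from $r\le n$. ∎

*Proof of Theorem 2-(i).* Taking $k=\min\{2^{lq},h_l^{-d},r\}$ shows that each term of $\Psi_q$ is at most $\Phi_q$. The terms belong to three geometric progressions, with ratios $2^{q/2-\alpha}$, $2^{d/2-\alpha}$ and $2^{-\alpha}$. Hence $\Psi_q\le C\Phi_q$ if $2\alpha\notin\{q,d\}$. The third progression applies once $2^l\ge r$, so always $\Psi_q\le C\log(2r)\Phi_q$.

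The local case follows from the sphere argument above. A global minimizer satisfies $|\hat\theta|^2\le2\langle D(\hat\theta),\zeta\rangle_n$. Apply Lemma 1 and Markov's inequality to each shell $2^j\delta<|\theta|\le\min(2^{j+1}\delta,1)$. Since $\Phi_q(t\delta)\le t^\alpha\Phi_q(\delta)$ for $t\ge1$, and $\alpha<2$, the resulting bounds sum geometrically. ∎

*Proof of Theorem 3.* Choose $\rho$ with $K\rho^{\alpha-1}\le1/2$, and a $\rho$-net $\{\theta_i\}$ of $\Theta$ of bounded size. Let $\Pi$ be the orthogonal projection onto the span of the columns of all the matrices $\Sigma_n\dot F(\theta_i)$. Put $W=\Pi+n^{-1}\mathbf 1\mathbf 1^T$. Then $W\mathbf 1=\mathbf 1$ and $\Sigma_w=\Pi$.

For all $\theta\in\Theta$ and $z\in\mathbb R^p$ we have $\|(I-\Pi)\Sigma_n\dot F(\theta)z\|_n\le|z|/2$. Integrating along a segment and using Assumption 2-(2) gives $\|\Pi D(\theta)\|_n\ge|\theta-\theta_0|/2$. A global minimizer satisfies $\|\Pi D(\hat\theta)\|_n\le2\|\Pi\epsilon\|_n$. Therefore $E|\hat\theta-\theta_0|^2\le16\operatorname{rank}(\Pi)a^2$.

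For the lower bound, take $|\theta-\theta'|=a/K$ and errors $\pm\{\mathbf f(\theta)-\mathbf f(\theta')\}/2$ with a fair sign. They satisfy Assumption 2-(3). Under either parameter, $\mathbf y$ equals $\{\mathbf f(\theta)+\mathbf f(\theta')\}/2$ with probability $1/2$. One of the two risks is thus at least $a^2/(8K^2)$. ∎

## S2 Proof of the Worst-Case Lower Bounds

Fix a smooth nonincreasing function $\phi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. Throughout, $\xi$ is a fair random sign.

**Lemma 2.** Let $m\le n/4$, and fix a cube $\mathcal Q\subset[0,1]^d$. One can place $\lfloor n/2\rfloor$ design points in $\mathcal Q$ and find smooth functions $e_1,\dots,e_m$ supported in $\mathcal Q$ such that $\|\partial^\nu e_j\|_\infty\le Cm^{|\nu|/d}$ for $|\nu|\le2$. If the other design points lie outside $\mathcal Q$, the vectors $(e_j(x_t))_t$ are orthonormal for $\langle\cdot,\cdot\rangle_n$ and orthogonal to $\mathbf 1$.

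*Proof.* Let $N$ be a power of two with $m<N\le2m$. Take $N$ disjoint balls in $\mathcal Q$, with centers $z_i$ and radius $\rho=cm^{-1/d}$. Use each center $R=\lfloor n/(2N)\rfloor\ge n/(4N)$ times, and put the spare points outside the balls. With $(H_{ij})_i$ distinct nonconstant columns of the Sylvester–Hadamard matrix of order $N$, set
$$e_j(x)=\Big(\frac n{RN}\Big)^{1/2}\sum_iH_{ij}\,\phi(|x-z_i|/\rho).\qquad∎$$

*Proof of Theorem 2-(ii).* Let $k$ attain $\Phi_q(\delta)$, and put
$$h=\min\{\delta k^{-1/q},k^{-1/d}\},\qquad m=\lfloor k/8\rfloor,\qquad\sigma=a\sqrt m/2.$$
The hypothesis is $a\sqrt k\,h^\alpha\ge C\delta^2$. Since $h^\alpha\le\delta$, it gives $a\sqrt k\ge C\delta\ge Ca$. By taking $C$ large, we may assume that $k$ is large, that $\sigma\ge3\delta$, and that $\delta^2/(\sigma h^\alpha)$ is as small as we wish.

Apply Lemma 2 in two disjoint cubes to obtain $\ell_1,\dots,\ell_p$ and $e_0,\dots,e_m$. Their vectors are jointly orthonormal and orthogonal to $\mathbf 1$. We use models of the form
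$$f(x;\theta)=\sum_i\theta_i\ell_i(x)+g(x;\theta),$$
where $g(\cdot;\theta)$ is a combination of the $e_j$. The linear part is cut off outside $\Theta$. Assumption 2-(2) then holds. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of $\xi$.

*Local case.* Choose unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^p$ such that the points $\pm\omega_j$ are $3\eta$-separated, with $\eta=ck^{-1/q}$. On the unit sphere define
$$\psi_j(\omega)=\phi(|\omega-\omega_j|/\eta)-\phi(|\omega+\omega_j|/\eta),\qquad\psi_0=\Big(2-\sum_{j\ge1}\psi_j^2\Big)^{1/2}.$$
The functions $\psi_1,\dots,\psi_m$ have disjoint supports. Each has the form $\psi(\omega^T\omega_j)$, where $\psi$ is odd and nondecreasing and $\psi(1)=1$. Put
$$\chi(s)=\sigma^{-1}s^2\{1-\phi(2s/a)\}\phi(s/(2\delta)),\qquad g(x;\theta)=\chi(|\theta|)\sum_{j=0}^m\psi_j(\theta/|\theta|)e_j(x).$$
Near any $\theta$, at most two terms are nonzero. The derivatives of $g$ of order $i\le2$ are therefore at most $C\delta^2\sigma^{-1}h^{-i}$. Interpolation gives $\|g\|_\alpha\le C\delta^2/(\sigma h^\alpha)\le1$, so Assumption 2-(1) holds.

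Take
$$\epsilon_t=\xi\Big\{\frac a2\sum_i\omega_{J,i}\ell_i(x_t)+\sigma e_J(x_t)\Big\}.$$
These errors are centered and bounded by $Ca\sqrt r$. They satisfy
$$E\langle v,\epsilon\rangle_n^2\le\Big(\frac{a^2}2+\frac{2\sigma^2}m\Big)\|v\|_n^2=a^2\|v\|_n^2,\qquad\|\epsilon\|_n^2=\frac{a^2(1+m)}4\le a^2r,$$
which is Assumption 2-(3).

Write $s=|\theta|$ and $z=\xi\omega_J^T\theta/s$. Then
$$n^{-1}\{S_n(\theta)-S_n(0)\}=s^2+2\chi(s)^2-asz-2\sigma\chi(s)\psi(z).$$
At $\theta=0$ the gradient is $-a\xi\omega_J\ne0$. For $0<s\le\delta$ we have $\chi\ge0$ and $\chi'\ge0$. The derivative in $z$ is at most $-as$, so the tangential gradient is nonzero unless $z=\pm1$.

At $z=-1$, the radial derivative is $2s+a+(4\chi+2\sigma)\chi'>0$. At $z=1$, since $4\chi\le\sigma$, it is at most $2s-a-\sigma\chi'(s)$. This is negative for $s<a/2$ and equals $-a$ for $a/2\le s\le\delta$. Hence there is no stationary point.

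*Global case.* Choose $\theta_1,\dots,\theta_m$ with $5\delta/4\le|\theta_j|\le7\delta/4$ such that the points $\pm\theta_j$ are $3\rho$-separated, where $\rho=c\delta k^{-1/p}\le\delta/4$. Put
$$g(x;\theta)=\frac{4\delta^2}\sigma\sum_{j=1}^m\{\phi(|\theta-\theta_j|/\rho)-\phi(|\theta+\theta_j|/\rho)\}e_j(x),\qquad\epsilon_t=\xi\sigma e_J(x_t).$$
Assumption 2 holds as before. The criterion (S1.1) is nonnegative for $|\theta|\le\delta$. At $\xi\theta_J$ it is at most $4\delta^2+16\delta^4/\sigma^2-8\delta^2<0$.

For Remark 3, multiply $g$ by $1/\varkappa$ and replace $\epsilon$ by $\varkappa A^+\epsilon$, where $A^+$ is the pseudoinverse. Since $\|\varkappa A^+\|\le1$, Assumption 2-(3) is preserved. The same computation applies once $\sigma\ge3\delta/\varkappa$. ∎

*Proof of Corollary 1.* If $q>2\alpha$, the maximum in $\Phi_q$ is attained at $k=n$, and
$$a\Phi_q(\delta)=\min\{\delta^\alpha n^{-\alpha/q},\,n^{-\alpha/d}\}.$$
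Apply Theorem 2 with $\delta$ a large or small multiple of $n^{-\gamma_q}$. If $q\le2\alpha$, then $\gamma_q=1/2$ and $\Phi_q(\delta)\le\delta^\alpha$. For $\delta=Mn^{-1/2}$, the second term of the upper bound tends to zero even with the logarithm. ∎

*Proof of Corollary 2.* Let $\delta=cn^{-\gamma_p}$ with $c$ small. Keep the linear part above on the second half of the sample. Give the first $\lfloor n/2\rfloor$ observations design points in the other cube, separated by a multiple of $n^{-1/d}$.

Using disjoint bumps at these points, construct $m\le Cn$ functions with $e_j(x_t)=\cos(t\nu_j+\varphi_j)$ for $t\le n/2$. Take the pairs $(\nu_j,\varphi_j)$ on a grid so fine that, for every $(\Omega,U)$, some $e_J(x_t)$ is within $1/10$ of $\cos(t\Omega+U)$ for all $t\le n/2$.

Almost surely, the averages of $\epsilon_t$ and $\epsilon_t^2$ tend to $0$ and $1$. Thus $\langle e_J,\Sigma_n\epsilon\rangle_n\ge1/4$ with probability tending to one.

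Choose $\theta_j$ and $\rho$ as in the global case with $k=n$, and put $g=20\delta^2\sum_j\phi(|\theta-\theta_j|/\rho)e_j(x)$. The choice of $\delta$ gives $\|g\|_\alpha\le1$. Assumption 2-(2) holds because the $\ell_i$ are orthogonal to $\mathbf 1$ and to the $e_j$.

The linear part contributes $O_p(\delta n^{-1/2})=o_p(\delta^2)$ to $\langle D,\zeta\rangle_n$, uniformly on $|\theta|\le2\delta$. Hence (S1.1) is at least $-o_p(\delta^2)$ on $|\theta|\le\delta$. At $\theta_J$ it is at most $4\delta^2+400\delta^4-10\delta^2+o_p(\delta^2)$. ∎

## S3 Proof of the Counterexample

For $p=5$ a single scale is not enough, and we combine many scales by Fourier series. Write $\theta=(u,w)\in\mathbb R\times\mathbb R^q$. Let $V=(\xi,Z)$, where $Z$ is uniform on $[-1,1]^q$ and independent of $\xi$.

**Lemma 3.** Let $(q,d)$ be $(4,4)$, $(7,3)$ or $(4,5)$. Fix $0<\varepsilon<1$, $M\ge1$ and a cube $\mathcal Q\subset[0,1]^d$. There are arbitrarily small $b>0$ for which the following holds, with $\delta=Mb$ in the first two cases and $\delta=1$ in the third.

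(a) There is a smooth function $g(x;\theta)$ that vanishes for $x\notin\mathcal Q$ and near $\theta=0$. Its derivatives of order at most two are bounded by $C\varepsilon$, with $C$ absolute.

(b) There are points $z_1,\dots,z_N\in\mathcal Q$ and bounded centered functions $\zeta_1,\dots,\zeta_N$ of $V$ such that $\sum_tg(z_t;\theta)=\sum_t\zeta_t=0$ and $\|\operatorname{cov}\zeta\|\le N\varepsilon^2b^2$.

(c) With $\mathbf g(\theta)=(g(z_t;\theta))_t$, the function
$$H(\theta)=|\theta-bV|^2+\|\mathbf g(\theta)\|_N^2-2\langle\mathbf g(\theta),\zeta\rangle_N$$
has $|\nabla H|$ bounded below on $|\theta|\le\delta$ by a positive nonrandom constant.

*Proof. Step 1: the profile of the valley.* Let $B_j(y)=\prod_{i\le q}\cos^{2\cdot4^j}(y_i/2)$. The bound $4^{-m}\binom{2m}{m+k}\le m^{-1/2}e^{-k^2/(2m)}$ shows that its Fourier coefficients satisfy
$$0\le\widehat B_j(k)\le2^{-jq}\exp\{-|k|^2/(2\cdot4^j)\}.\tag{S3.1}$$
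Let $L$ be large. We use the $\Lambda=3L+2$ levels $l=L,\dots,4L+1$ and the following choices.

| $(q,d)$ | $B$ | $t_l$ | $b$ |
|---|---|---|---|
| $(4,4)$ | $(L+1)^{-1}\sum_{j=L}^{2L}B_j$ | $4^{-l}$ | $L^{-1/3}$ |
| $(4,5)$ | $(L+1)^{-1}\sum_{j=L}^{2L}B_j$ | $4^{-l}$ | $L^{-1/7}$ |
| $(7,3)$ | $B_L$ | $4^{-L}32^{L-l}$ | $2^{-7L/5}$ |

In each case $B$ is even and nonnegative, $B(0)=1$, and $y^T\nabla B(y)\le0$ on $[-\pi,\pi]^q$. Also $t_l\le4^{-l}$. The spectrum of $B$ is covered by the disjoint sets
$$I_L=\{|k|_\infty<2^L\},\qquad I_l=\{2^{l-1}\le|k|_\infty<2^l\}\quad(L<l\le4L+1).$$

*Step 2: a factorization.* The Rudin–Shapiro polynomial $P_l$ has $2^l$ coefficients $\pm1$, constant term $1$, and modulus at most $2^{(l+1)/2}$ on the unit circle (Rudin, 1959). Put
$$T_l(y)=\varepsilon t_l2^{-lq/2}\prod_{i\le q}\{2\operatorname{Re}P_l(e^{\mathrm iy_i})-1\},\qquad G_l(y)=\Lambda\sum_{k\in I_l}\frac{\widehat B(k)}{\widehat T_l(k)}e^{\mathrm ik\cdot y}.$$
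Both are real and even. The coefficients of $T_l$ have modulus $\varepsilon t_l2^{-lq/2}$ for $|k|_\infty<2^l$ and vanish otherwise. Bernstein's inequality gives $\|\partial^\nu T_l\|_\infty\le C\varepsilon t_l2^{l|\nu|}$ for $|\nu|\le2$.

Let $\beta=\max_l\max_{k\in I_l}|\widehat B(k)/\widehat T_l(k)|$. By (S3.1), for $k\in I_l$ we have $\widehat B(k)\le C2^{-4l}/L$ when $q=4$, and $\widehat B(k)\le C2^{-7L}\exp(-4^{l-L}/8)$ when $q=7$. Hence
$$\beta\le\frac C{\varepsilon L}\quad(q=4),\qquad\beta\le\frac{C2^{-3L/2}}\varepsilon\quad(q=7).\tag{S3.2}$$

*Step 3: the design.* Let $\mathcal Y_l$ be the regular grid with $2^{l+1}$ points per axis on $(\mathbb R/2\pi\mathbb Z)^q$. The characters with $|k|_\infty<2^l$ are orthonormal on it.

To each triple $(l,y,\pm)$ with $y\in\mathcal Y_l$, assign a ball in $\mathbb R^d$ of radius $\rho_l=\delta\sqrt{t_l}$. The total volume is at most $C\sum_l2^{lq}\rho_l^d$. In the three rows of the table this is $O(L^{-1/3})$, $O(2^{-L})$ and $O(2^{-L/5})$. For large $L$ the balls can therefore be placed disjointly in $\mathcal Q$: enclose them in dyadic cubes and pack the largest first.

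The list $z_1,\dots,z_N$ consists of the centers, with repetitions. Each level receives the fraction $1/\Lambda$ of the list, divided equally among its centers. Put
$$\chi(u)=u|u|\{1-\phi(|u|/b)\}\phi(|u|/(2\delta)).$$
On the ball $(l,y,\pm)$, with center $z$, define
$$g(x;\theta)=\pm\phi(|x-z|/\rho_l)\,\chi(u)\,T_l(y-w/\delta).$$
At each occurrence of this center put $\zeta_t=\pm\xi G_l(y-bZ/\delta)$. Set $g=0$ outside the balls.

Since $\rho_l\le2^{-l}\delta$, the derivatives of $g$ of order $i\le2$ are at most $C\varepsilon\delta^2t_l\rho_l^{-i}\le C\varepsilon$. This proves (a). The paired signs give the two zero sums in (b).

*Step 4: the covariance.* For $v\in\mathbb R^N$, let $v_l(k)$ be the average of $\pm v_te^{\mathrm ik\cdot y}$ over the entries of level $l$. Bessel's inequality gives $\Lambda^{-1}\sum_l\sum_{k\in I_l}|v_l(k)|^2\le\|v\|_N^2$. Moreover,
$$\langle v,\zeta\rangle_N=\xi\sum_l\sum_{k\in I_l}\frac{\widehat B(k)}{\widehat T_l(k)}\,v_l(k)\,e^{-\mathrm ik\cdot bZ/\delta}.$$
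The density of $bZ/\delta$ relative to the uniform law on the torus is at most $(\pi\delta/b)^q$. The sets $I_l$ are disjoint, so Parseval's identity yields
$$E\langle v,\zeta\rangle_N^2\le(\pi\delta/b)^q\Lambda\beta^2\|v\|_N^2 .$$
By (S3.2), the factor is $O(L^{-1})$, $O(L^{-3/7})$ and $O(L2^{-3L})$ in the three rows. It is $o(b^2)$ in each case, which completes (b).

*Step 5: the criterion.* Orthonormality on the grids gives
$$H(\theta)=(u-b\xi)^2+|w-bZ|^2+\kappa\chi(u)^2-2\xi\chi(u)B((w-bZ)/\delta),$$
where $\kappa=\Lambda^{-1}\sum_{l,k}|\widehat T_l(k)|^2\le1/4$ for large $L$. Since $\chi$ is odd, we may take $\xi=1$.

Let $|\theta|\le\delta\le1$. Then $\chi'\ge0$, $|\chi|\le1$ and $|(w-bZ)/\delta|_\infty\le2$. Also
$$\partial_uH=2(u-b)+2\chi'(u)\{\kappa\chi(u)-B((w-bZ)/\delta)\}.$$

- If $u\le0$, then $\partial_uH<0$.
- If $u>0$ and $w\ne bZ$, then $(w-bZ)^T\nabla_wH\ge2|w-bZ|^2>0$.
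- If $u>0$ and $w=bZ$, then $\partial_uH\le2(u-b)-\frac32\chi'(u)$. This is negative for $u<b$. It is also negative for $u\ge b$, where $\chi'(u)=2u$.

Thus $\nabla H$ never vanishes. Compactness in $(\theta,V)$ gives (c). ∎

*Proof of Theorem 1-(ii).* It suffices to treat the three cases of Lemma 3 with $p=q+1$. Additional covariates can be ignored by $f$. Additional parameters can enter only the linear part below, with $Z$ extended by independent uniform coordinates. This leaves the first $q+1$ partial derivatives of $H$ unchanged.

*The model.* Take disjoint cubes $\mathcal Q_0,\mathcal Q_1,\dots$ in $[0,1]^d$. Apply Lemma 3 in $\mathcal Q_i$, $i\ge1$, with $\varepsilon=2^{-i}$ and $M=i$, always using the same $V$. This gives $g_i$, $H_i$, $\delta_i$ and lists of length $N_i$. Choose the scales so that $b_i\downarrow0$.

Let $\ell:\mathbb R^d\to\mathbb R^p$ be smooth and supported in $\mathcal Q_0$. At $2p$ points, called anchors, let it equal $\pm\sqrt p$ times the coordinate vectors. Define
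$$f(x;\theta)=\ell(x)^T\theta+\sum_{i\ge1}g_i(x;\theta),\qquad\theta_0=0,\qquad\Theta=\{|\theta|\le2\}.$$
The series converges in $C^2$.

We choose $m_1<n_1<m_2<\cdots$ successively, with $m_i$ and $n_i$ positive multiples of $4pN_i$. Odd times cycle through the anchors. Even times in $(m_i,n_i]$ cycle through the $i$th list, and $\zeta_t$ is the corresponding variable from Lemma 3. All other even times use a point where $f\equiv0$, with $\zeta_t=0$. Put
$$\epsilon_t=c_t\,\ell(x_t)^TV+\zeta_t.$$
Here $c_t=b_1$ for $t\le n_1$, and $c_t=b_i$ on $[m_i,n_i]$. On $[n_i,m_{i+1}]$ we interpolate by a power of $t$, taking $m_{i+1}$ so large that the exponent lies in $[-1/(i+2),0]$. Then $c_t$ is slowly varying and tends to zero, while $tc_t^2$ increases to infinity.

*No stationary point.* The residuals over $(m_i,n_i]$ sum to zero. Hence, up to a term free of $\theta$,
$$S_{n_i}(\theta)=\tfrac12(n_i-m_i)H_i(\theta)+R_i(\theta),$$
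where $R_i$ involves only the first $m_i$ residuals. On $\Theta$, its gradient has a nonrandom bound that does not depend on $n_i$. By Lemma 3-(c), we can choose $n_i$ so large that $S_{n_i}$ has no stationary point in $|\theta|\le\delta_i$, for any value of $V$.

*Verification of Assumption 1.* The matrix $X=\dot F_0$ has rows $\ell(x_t)^T$. Both $X^TX/n$ and $X^T\Sigma_nX/n$ tend to $I/2$. This gives the first limit in (3). Together with the uniform continuity of $\nabla f$, it also gives (2).

Write $\epsilon=c_nXV+\epsilon'$. Up to time $n>m_i$, the $i$th list is begun at most $\min(n,n_i)/N_i$ times. Lemma 3-(b) and the triangle inequality give
$$\|\operatorname{cov}\epsilon'\|^{1/2}\le C\Big\{\sum_{t\le n}(c_t-c_n)^2\Big\}^{1/2}+\sum_{i:\,m_i<n}2^{-i}b_i\min(n,n_i)^{1/2}.$$
The first term is $o(c_n\sqrt n)$ by slow variation. The $i$th summand is at most $2^{-i}c_n\sqrt n$, and it stays bounded for fixed $i$. By dominated convergence, the sum is also $o(c_n\sqrt n)$.

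With $\Xi=\operatorname{cov}V=\operatorname{diag}(1,\frac13,\dots,\frac13)$, it follows that
$$\|\Sigma_\epsilon-c_n^2X\Xi X^T\|=o(nc_n^2).$$
Consequently $\lambda_\epsilon\sim nc_n^2/2$, which gives (4). The second limit in (3) equals $\Xi/2$, which is positive definite.

Finally, $a_{n_i}\sim b_i/\sqrt2$. Thus $\delta_i/a_{n_i}\to\infty$ in all three cases, and $\delta_i=1$ in the case $(q,d)=(4,5)$. ∎
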